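# How much concentration is enough? Bayesian recovery beyond coherence and Johnson–Lindenstrauss embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for posterior sampling with a general prior require the forward operator to preserve the distance between two signals, except with probability exponentially small in the entropy $H$ of the prior. For structured operators, the resulting measurement bounds are often quadratic in $H$ or worse. We show that Bayesian recovery does not need this property. Suppose that the rows are independent and isotropic given a random seed, and that a *single* row has only a small multiple of $1/H$ of its energy above a level $\kappa$. Then $O(\kappa H)$ measurements stably recover *every* prior of entropy $H$. The order $1/H$ cannot be relaxed. For subsampled transforms with Kronecker sign masks of order $d$, this gives $O(H\log^dH)$ measurements, although Johnson–Lindenstrauss embeddings of this type need $\Omega(H^d)$. The same method applies to unmasked Fourier measurements. A convolutional generator with arbitrary weights, latent dimension $k$ and receptive fields of $B$ pixels is recovered from $k+B$ measurements, up to logarithms, with no coherence assumption on the generator. Both terms are necessary. Our guarantees also bound the probability of hallucinating any prescribed feature.

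## 1 Introduction

Consider the recovery of $x^*\in\mathbb R^n$ from measurements
$$y_i=\langle a_i,x^*\rangle+e_i,\qquad i=1,\dots,m, \tag{1}$$
where the $a_i$ are the rows of a random matrix $A$ and the $e_i$ are noise. In the Bayesian approach, $x^*$ has a prior $\mathcal P$, often a generative model, and is reconstructed by *posterior sampling*, $\hat x\sim\mathcal P(\cdot\,|\,y,A)$.

Adcock and Huang [1] bounded the failure probability of this procedure for general distributions. Their main term is
$$\mathrm{Cov}_{\eta,\delta}(\mathcal P)\cdot C_{\mathsf{low}}, \tag{2}$$
the approximate covering number of $\mathcal P$ times the largest probability that $A/\sqrt m$ contracts a difference of two signals. For subsampled orthogonal transforms, (2) is small when $m$ exceeds the product of a coherence and $\log\mathrm{Cov}_{\eta,\delta}(\mathcal P)$. For a generator with $k$ latent variables, each factor is typically at least of order $k$. The removal of this *quadratic bottleneck* is left open in [1].

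The term (2) is a union bound, and it protects against every pair of signals. A Bayesian decoder only has to succeed on a typical signal. This leads to our question: *does Bayesian recovery need exponential concentration at all, and if not, what can replace it?*

### 1.1 Overview

We work under four conditions. Fix $\eta\ge0$, $\sigma>0$ and $0<\delta\le1/4$. The signal, the matrix and the noise are independent.

**(i) Low complexity of $\mathcal P$.** Let $\mathcal P(\|x\|>R)\le\delta$, and let $H\ge1$ satisfy
$$H\ \ge\ \log\mathrm{Cov}_{\eta,\delta}(\mathcal P)+\log(H/\delta)\,\log\Big(\mathrm e+\frac R{\eta+\sigma}\Big). \tag{3}$$
The second term is usually negligible, and we refer to $H$ as the entropy.

**(ii) Conditionally isotropic rows.** There is a random seed $\theta$ with countably many values, such as a mask. Given $\theta$, the rows are i.i.d. copies of a vector $a$ with $\mathbb E[aa^\top|\theta]=I$.

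**(iii) Tail of one row.** For some $\kappa\ge1$,
$$H\cdot\tau(\kappa)\le\delta,\qquad\text{where}\quad\tau(\kappa)=\sup_{\|v\|=1}\mathbb E\big[\langle a,v\rangle^2\,\mathbf 1\{\langle a,v\rangle^2>\kappa\}\big]. \tag{4}$$
The expectation includes the seed. Thus every individual seed may have directions that its rows almost never see.

**(iv) Noise.** The $e_i$ are i.i.d. and centred, with a known law and $\mathbb Ee_i^4\le\sigma^4$. No density is required.

**Theorem 1.1 (Simplified main result).** *Assume (i)–(iv), and let $x^*\sim\mathcal P$ and $\hat x\sim\mathcal P(\cdot\,|\,y,A)$. There is a universal constant $C$ such that*
$$\mathbb P\big[\|x^*-\hat x\|\ge C(\eta+\sigma)\big]\lesssim\delta\qquad\text{whenever}\quad m\ge C\kappa H\log(1/\delta).$$

Compare (4) with (2). The covering number has been replaced by its logarithm, and a large deviation probability for the whole matrix by a one-dimensional tail of one row.

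For example, if $\langle a,v\rangle$ has a bounded $p$th moment for some $p>2$, uniformly over unit vectors $v$, then $m=O(H^{p/(p-2)})$ suffices for fixed $\delta$. Proposition 3.3 shows that this exponent is optimal, and that no bound on $m$ holds if the right-hand side of (4) is replaced by a large constant.

### 1.2 Examples

For an orthogonal matrix $U$ with rows $u_i$, let $\mu_*(U)=n\max_{i,j}U_{ij}^2$. This is at most $2$ for the real Fourier, cosine and Walsh–Hadamard transforms. A *masked subsampled transform* has rows $a=\sqrt nD_\xi u_i$. The index $i$ is drawn uniformly for each row, while the diagonal sign matrix $D_\xi$ is drawn once.

**Theorem 1.2 (Masked transforms).** *Assume (i) and (iv). The conclusion of Theorem 1.1 holds for a masked subsampled transform in each of the following cases.*

*(a) The mask $\xi=\xi^{(1)}\otimes\dots\otimes\xi^{(d)}$ is a Kronecker product of independent uniform sign vectors, and*
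$$m\ge C_d\,\mu_*(U)\,H\log^d(H/\delta)\log(1/\delta).$$

*(b) The entries of $\xi$ are $q$-wise independent uniform signs, with $q\ge4$ even, and*
$$m\ge C_q\,\mu_*(U)\,H\,(H/\delta)^{2/(q-2)}\log(1/\delta).$$

Neither bound depends on $n$. In case (a), with $U$ the Hadamard matrix, a Johnson–Lindenstrauss (JL) embedding of $\mathrm e^H$ points needs $\Omega(H^d)$ rows [6]. Recovering every prior is therefore polynomially cheaper than embedding every set of the same entropy.

Our second example uses no mask. Call a generator $G:\mathbb R^k\to\mathbb R^n$ *$(B,\chi)$-local* if its output splits into patches of at most $B$ pixels, which can be coloured with $\chi$ colours so that patches of one colour depend on disjoint sets of latent variables. A two-dimensional convolutional network in which each pixel depends only on latent variables within $r$ pixels of it is $(4r^2,4)$-local.

**Theorem 1.3 (Convolutional generators, simplified).** *Let $G$ be $L$-Lipschitz and $(B,\chi)$-local, let $\mathcal P=G\sharp\mathcal N(0,I_k)$, and let $U$ be orthogonal. Assume (iv), $\eta>0$ and*
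$$m\ge C\chi^2\Big[k\log(m/\delta)+\mu_*(U)\,B\log^3(m/\delta)\Big]\log\big(\mathrm e+kL^2/\eta^2\big).$$
*Then there is an explicit sampling distribution on the rows of $\sqrt n\,U$ for which*
$$\mathbb P\big[\|x^*-\hat x\|\ge t(\eta+\sigma)\big]\lesssim t^{-2}+\delta\qquad\text{for all }t>0.$$

### 1.3 Significance

**1.** We give a condition on the forward operator that guarantees recovery of arbitrary priors without exponential concentration, together with lower bounds showing that its order is correct.

**2.** We separate Bayesian recovery from JL embedding by a polynomial factor for a standard family of fast transforms.

**3.** We remove the quadratic bottleneck for unmasked Fourier measurements of convolutional generators whose receptive fields have $O(k)$ pixels. The weights may be trained.

**4.** For a general prior and a fixed transform, we replace the coherence of the support by the errors of a denoiser on typical signals (Theorem 3.4). These remain informative for priors of full support, whose coherence is $n$.

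**5.** Our guarantees apply to every bounded feature of the signal, including details much smaller than the $\ell^2$ error (Remark 3.6).

### 1.4 Related work

Jalal, Karmalkar, Dimakis and Price [2] introduced approximate covering numbers and treated Gaussian matrices. Adcock and Huang [1] extended the upper bound to general distributions. The closest later result is that of Rowbottom, Huang, Schönlieb and Adcock [4], who optimize the sampling density. They obtain the product of $\log\mathrm{Cov}_{\eta,\delta}(\mathcal P)$ and the integral of a Christoffel function. That integral is at least $k$ as soon as the Jacobian of $G$ has rank $k$ at one point, so the bound remains quadratic. The same product appears in the non-Bayesian theory [5].

For masked transforms, the general route has been through JL embeddings. For $d=1$, the results of [7, 8] give $O(H\log^2H\log n)$ rows. For general $d$, Bamberger, Krahmer and Ward [6] obtain $H^d$ up to logarithms, and prove that this power is optimal for embedding. Our separation is analogous to that between universal hashing and lossless condensers [9], although the proofs are unrelated.

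Treating undersampling artefacts as Gaussian noise is a familiar idea in MRI [10]. It underlies the link between denoising and compressed sensing in message passing [11, 12], including its empirical extension to variable-density Fourier sampling [13]. We prove a one-sided, non-asymptotic form of this idea for the Bayes estimator.

Our one-round inequality, Lemma C.1, combines the comparison of channels at all input distributions [14], interpolation between two observation models [15], and the filtering equation [16]. It is in the spirit of comparisons between regression and white noise [17]. Using fresh samples on successively smaller residuals recalls the golfing scheme [18, 19]. We also use the averaging of posterior means from [20], and the observation from [3] that posterior sampling is within a factor two of any decoder.

The step that yields our recovery bounds is the following. Each residual is computed in an exactly Gaussian experiment, whose law does not depend on the seed. Hence the residuals cannot align with the bad directions of the seed, and no union bound over them is needed.

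## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Hilbert norm, $\|\cdot\|_{L^q}$ for the norm of a random variable, and $W_p$ for the Wasserstein distance. The constants $C$, and those implicit in $\lesssim$, are universal unless they carry a subscript. Dividing (1) by $\sqrt m$ gives the normalization of [1].

The *approximate covering number* $\mathrm{Cov}_{\eta,\delta}(\mathcal P)$ is the least number of closed balls of radius $\eta$ whose union has $\mathcal P$-measure at least $1-\delta$. We place no restriction on their centres.

### 2.2 Features

**Definition 2.1.** A *feature* is a measurable map $g$ from $\mathbb R^n$ to a separable Hilbert space whose range has diameter at most $1$. For an observation $O$, let
$$\mathrm{mmse}(g\,|\,O)=\mathbb E\big\|g(x^*)-\mathbb E[g(x^*)|O]\big\|^2.$$

Given the data, $x^*$ and $\hat x$ are i.i.d. Therefore
$$\mathbb E\|g(\hat x)-g(x^*)\|^2=2\,\mathrm{mmse}(g\,|\,y,A). \tag{5}$$
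Indicators of sets are features. Since the Gaussian kernel is positive definite, for each $\varrho>0$ there is also a feature $g_\varrho$ with
$$\|g_\varrho(x)-g_\varrho(x')\|^2=1-\exp(-\|x-x'\|^2/\varrho^2). \tag{6}$$

### 2.3 The denoising problem

Let $W$ be a standard Brownian motion in $\mathbb R^n$, independent of $x^*$, and put $Y_s=sx^*+W_s$. Observing $Y_s$ means observing *every* coordinate of $x^*$ in Gaussian noise of variance $1/s$.

If $\mathbb E\|x^*\|^2<\infty$, then $\mathcal M(s)=\mathbb E\|x^*-\mathbb E[x^*|Y_s]\|^2$ is nonincreasing, and the mutual information is $I(x^*;Y_S)=\frac12\int_0^S\mathcal M(s)\,ds$ [21]. On a *dyadic grid*, meaning $s_0=0$ and $s_l=2^{l-J}S$ for $1\le l\le J$, this gives
$$\sum_{l=0}^{J-1}(s_{l+1}-s_l)\mathcal M(s_l)\le s_1\mathcal M(0)+4I(x^*;Y_S),\qquad\mathcal M(S)\le\frac{2I(x^*;Y_S)}S. \tag{7}$$

## 3 Main results

Our first result strengthens Theorem 1.1 in two ways. It covers every feature, and it allows the real distribution $\mathcal R$ of the signal to differ from $\mathcal P$.

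**Theorem 3.1.** *Assume (i)–(iv). There is a universal constant $C$ for which the following hold.*

*(a) If $m\ge C\kappa H$ and $x^*\sim\mathcal P$, then every feature $g$ satisfies*
$$\mathrm{mmse}(g\,|\,y,A)\le\mathrm{mmse}(g\,|\,Y_S)+C\delta,\qquad S=H/(\eta+\sigma)^2.$$

*(b) If $m\ge C\kappa H\log(1/\delta)$, then there is a randomized decoder $\Psi=\Psi(y,A,\theta)$ such that*
$$\mathbb P\big[\|x^*-\Psi\|\ge C(\eta+\sigma)\big]\le C\delta$$
*whenever $x^*\sim\mathcal R$ and $W_p(\mathcal R,\mathcal P)\le\delta^{1/p}\sigma$ for some $1\le p\le\infty$. The decoder does not depend on $\mathcal R$.*

**Remark 3.2 (Approximate posterior sampling).** Suppose that the noise is $\mathcal N(0,\sigma_0^2)$ and $W_1(\mathcal R,\mathcal P)\le\delta\sigma_0/\sqrt m$. Then Theorem 1.1 also holds with $x^*\sim\mathcal R$ and $\hat x\sim\mathcal P(\cdot\,|\,y,A)$. Indeed, couple $x^*$ optimally with $z\sim\mathcal P$. Their data distributions are within $\|A(x^*-z)\|/(2\sigma_0)$ in total variation. This has mean at most $\delta/2$ by isotropy, and $\mathbb P(\|x^*-z\|>\sigma_0)\le\delta$.

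### 3.1 Sharpness of the tail condition

**Proposition 3.3.** *Let $n\ge2$. In each case below, there are rows satisfying (ii) and the stated bound for which every decoder using $m\le M/2$ noiseless measurements has error at least $1/2$ with probability at least $1/4$.*

*(a) $\mathcal P$ is uniform on $\{\pm1\}^n$, $M\ge1$ is arbitrary, and $\tau(C\log n)\le C/n$.*

*(b) $\mathcal P=\mathcal N(0,I_n)$, $p>2$, $M=n^{p/(p-2)}$, and $\mathbb E|\langle a,v\rangle|^p\le C_p$ for all unit vectors $v$.*

For fixed small $\eta,\sigma,\delta>0$, one can take $H=O(n)$ in (a) and $H=O(n\log n)$ in (b). Part (a) shows that $H\tau(\kappa)=O(1)$ implies no bound on $m$. Part (b) matches the upper bound $O(H^{p/(p-2)})$ up to logarithms.

### 3.2 Sampling adapted to the prior

Without a mask, a fixed transform cannot recover every prior from few measurements. It suffices, however, to impose the tail condition on the errors of a denoiser.

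Let $\nu$ be an isotropic distribution of rows, such as the uniform distribution on the rows of $\sqrt n\,U$. Choose levels $0=s_0<\dots<s_J=S$, and put $\alpha_l=s_{l+1}-s_l$. For $0\le l<J$, choose any denoiser $c_l=c_l(Y_{s_l})$ and any measurable thresholds $b_l(a)\ge0$. With $a\sim\nu$ independent of $(x^*,Y)$, define
$$w(a)=\sigma^2S+\sum_l\alpha_lb_l(a)^2,\qquad m_0=\mathbb Ew(a),\qquad\Delta=\sum_l\alpha_l\,\mathbb E\big(|\langle a,x^*-c_l\rangle|-b_l(a)\big)_+^2. \tag{8}$$

**Theorem 3.4.** *Let $0<\gamma\le1$, and let the noise be i.i.d. and centred with variance at most $\sigma^2$. Draw*
$$m\ge(1+2\gamma)\,m_0+(2/\gamma)\log(1/\delta)$$
*rows independently from $w\,d\nu/m_0$. Then every feature $g$ satisfies*
$$\mathrm{mmse}(g\,|\,y,A)\le\mathrm{mmse}(g\,|\,Y_S)+(2/\gamma)\Delta+\delta.$$

There is a convenient choice of thresholds. If $q\ge2$ and $b\ge\mathrm e\|\xi\|_{L^q}$, then $\mathbb E(|\xi|-b)_+^2\le\mathrm e^{-q}b^2$. Hence, taking $L^q$ norms with $a$ fixed,
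$$q=\log(m/\delta)\ge2\quad\text{and}\quad b_l(a)\ge\mathrm e\,\|\langle a,x^*-c_l\rangle\|_{L^q}\quad\Longrightarrow\quad\Delta\le\delta\,m_0/m. \tag{9}$$

**Corollary 3.5.** *Use a dyadic grid with $s_1\mathcal M(0)\le1$, and let $c_l=\mathbb E[x^*|Y_{s_l}]$. Suppose that, for some $K\ge1$, all $l$, $\nu$-almost every $a$ and $q=\log(m/\delta)$,*
$$\|\langle a,x^*-c_l\rangle\|_{L^q}\le K\sqrt q\,\|\langle a,x^*-c_l\rangle\|_{L^2}.$$
*Take $b_l(a)$ to be $\mathrm e$ times the right-hand side. Then Theorem 3.4 applies, with $\Delta\le\delta$, whenever*
$$m\ge(1+2\gamma)\sigma^2S+C\gamma^{-1}K^2\big(1+I(x^*;Y_S)\big)\log(m/\delta).$$

This follows from (7), (9) and isotropy. The number $K^2$ takes the place of the coherence. It concerns only the shape of the distribution of the denoising error at each frequency. For any Gaussian prior one may take $K=1$, whereas the coherence is at least the rank of the covariance. The sampling density is a constant plus a weighted sum of power spectra of denoising errors.

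**Remark 3.6 (Hallucinations).** Let $E$ be any measurable set of signals, say the images that contain a certain lesion. By (5), the probability that $\hat x$ and $x^*$ disagree about membership in $E$ is $2\,\mathrm{mmse}(\mathbf 1_E|y,A)$. Under Theorem 3.1(a) or Theorem 3.4, this is at most twice the error probability of the best test based on the fully sampled image $Y_S$, plus twice the stated remainder. In Theorem 3.1(a), that image has noise level $(\eta+\sigma)/\sqrt H$ in every direction. It therefore resolves details about which an error bound of order $\eta+\sigma$ says nothing.

### 3.3 Example: Kronecker masks

The bound (2) cannot give Theorem 1.2(a). To see this, we follow the construction in [6]. Let $U$ be the Hadamard matrix, let all $d$ factors have the same length, and let $m\le n/2$. Let $s$ be the least power of two with $s^d\ge2m$, and let $v$ be the indicator of a product of $d$ subgroups of size $s$.

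With probability at least $2^{-sd}$, the mask is constant on the support of $v$. In that case only a fraction $s^{-d}$ of the rows see $v$. Thus $\mathbb P(Av=0)\ge2^{-sd-1}$. For a prior of full support, (2) is therefore small only when $m\gtrsim_d(\log\mathrm{Cov}_{\eta,\delta}(\mathcal P))^d$.

## 4 Sample complexity estimates without masks

### 4.1 Convolutional generators

**Theorem 4.1.** *Let $G$ be $L$-Lipschitz and $(B,\chi)$-local, let $x^*\sim G\sharp\mathcal N(0,I_k)$, and let $U$ be orthogonal. Let $S>0$ and $0<\gamma\le1$, and let the noise be as in Theorem 3.4. Suppose that*
$$m\ge(1+2\gamma)\sigma^2S+\frac{C\chi^2}\gamma\Big[k\log(m/\delta)+\mu_*(U)B\log^3(m/\delta)\Big]\log(2+SL^2).$$
*Sample the rows of $\sqrt n\,U$ as in Theorem 3.4, with the thresholds (11) below. Then every feature $g$ satisfies*
$$\mathrm{mmse}(g\,|\,y,A)\le\mathrm{mmse}(g\,|\,Y_S)+3\delta/\gamma.$$

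Under Gaussian noise of variance $\sigma^2$, a scan that measures all $n$ rows equally often needs $\sigma^2S$ measurements to produce $Y_S$. Theorem 4.1 has the same leading term, up to the factor $1+2\gamma$, even when $m\ll n$.

A term of order $k$ is needed already for linear generators. The term $B$ is needed too.

**Proposition 4.2.** *Let $B\le n$ be powers of two, and let $U$ be the Walsh–Hadamard matrix. There is a $(B,1)$-local generator with $k=1$ and $L\lesssim B$ such that any decoder using $m$ rows of $U$ has error below $1/2$ with probability at most $0.1+(m+1)/B$. This holds even for adaptive, noiseless measurements.*

### 4.2 Sparse vectors and other symmetric priors

A symmetry of the prior can serve as the seed.

**Proposition 4.3.** *Let the rows be i.i.d. and isotropic. Let $Q$ be an independent random orthogonal matrix with countably many values, each of which preserves $\mathcal P$. Then Theorem 1.1 holds with $\tau$ computed for $Q^\top a$ in place of $a$.*

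If $\mathcal P$ is invariant under sign changes of the coordinates, take $Q=D_\xi$. Then $C\mu_*(U)H\log(H/\delta)\log(1/\delta)$ uniformly sampled rows of $\sqrt n\,U$ suffice. For the distribution of $s$-sparse vectors in [1], this is linear in $s$ up to logarithms. Linear rates for sparse vectors are classical [19], but here the magnitudes of the coordinates may have any joint distribution.

Now let $\mathcal P$ be a prior on tensors of order $d$ that is invariant under orthogonal transformations of each mode. Take $Q=(F_1\otimes\dots\otimes F_d)D_\xi$, with cosine transforms $F_i$ and a Kronecker mask $\xi$. Then $C_dH\log^d(H/\delta)\log(1/\delta)$ random *entries* of the tensor suffice.

## 5 Limitations and future work

First, our results are information-theoretic, and we give no efficient sampler. The decoder in Theorem 3.1(b) comes from a minimax argument. For posterior sampling itself, we allow only the smaller mismatch in Remark 3.2.

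Second, Theorem 3.1 does not contain the general theorem of [1], which allows arbitrary dependence between rows. We also sample with replacement, with independent noise on repeated rows.

Third, we do not remove the quadratic bottleneck for every prior and every fixed transform. Theorem 3.4 gives a sufficient condition, and Theorem 4.1 requires locality.

Finally, we do not know which logarithmic factors in Theorems 1.2 and 1.3 are necessary.

## A Estimates for priors and the proofs of Theorems 1.3 and 4.1

We use Rosenthal's inequality in the following form [22]. For independent centred variables $\xi_p$ and $q\ge2$,
$$\Big\|\sum_p\xi_p\Big\|_{L^q}\lesssim\sqrt q\Big(\sum_p\mathbb E\xi_p^2\Big)^{1/2}+q\,\big\|\max_p|\xi_p|\big\|_{L^q}. \tag{10}$$

**Proof of Theorem 4.1.** Write $x^*=G(z)$, $\mu_*=\mu_*(U)$ and $q=\log(m/\delta)$. For $C$ large, the hypothesis gives $q\ge\max\{2,\log k\}$. Take the dyadic grid with the least $J\ge1$ for which $s_1L^2\le1$. Then $J\lesssim\log(2+SL^2)$.

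A subscript $p$ denotes restriction to the $p$th patch. Let $K_p$ be the set of latent variables on which that patch depends, so that $\sum_p|K_p|\le\chi k$. We denoise each patch separately, by $c_{l,p}=\mathbb E[x_p^*\,|\,(Y_{s_l})_p]$. For a fixed row $a$, put
$$\xi_{l,p}=\langle a_p,x^*_p-c_{l,p}\rangle,\qquad v_l(a)=\sum_p\mathbb E\xi_{l,p}^2.$$
For each $l$, the $\xi_{l,p}$ of one colour are independent and centred, and at most $k$ of them are not identically zero.

*1. One patch.* We have $\|a_p\|^2\le\mu_*B$. For $l\ge1$, let $Z=\langle a_p,x_p^*-(Y_{s_l})_p/s_l\rangle$, which is centred Gaussian with variance $\|a_p\|^2/s_l$. Then $\xi_{l,p}=Z-\mathbb E[Z|(Y_{s_l})_p]$, so
$$\|\xi_{l,p}\|_{L^q}\le2\sqrt{q\mu_*B/s_l}.$$
For $l=0$, Gaussian concentration for Lipschitz functions gives $\|\xi_{0,p}\|_{L^q}\lesssim L\sqrt{q\mu_*B}$. Since $\alpha_0L^2\le1$ and $\alpha_l=s_l$ for $l\ge1$, in all cases $\alpha_l\|\xi_{l,p}\|_{L^q}^2\lesssim q\mu_*B$.

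*2. Thresholds.* Apply (10) to each colour. Bound the $L^q$ norm of the maximum by $k^{1/q}\le\mathrm e$ times the largest $L^q$ norm. Summing over colours and using Cauchy–Schwarz, we see that (9) applies with
$$b_l(a)^2=C\big[\chi q\,v_l(a)+\chi^2q^3\mu_*B/\alpha_l\big]. \tag{11}$$

*3. Total cost.* Let $\mathcal M_p$ and $I_p$ be the denoising error and the mutual information of §2.3 for the $p$th patch. By isotropy, $\mathbb E_{a\sim\nu}v_l(a)=\sum_p\mathcal M_p(s_l)$. Also $\mathcal M_p(0)\le L^2|K_p|$.

Let $z'$ be $z_{K_p}$ plus independent Gaussian noise of variance $1/(SL^2)$ in each coordinate. Then
$$I_p\le I(z_{K_p};z')+I\big(z_{K_p};(Y_S)_p\,\big|\,z'\big)\le\frac{|K_p|}2\log(1+SL^2)+\frac S2\,\mathbb E\|G_p(z_{K_p})-G_p(z')\|^2.$$
The last term is at most $|K_p|/2$, so
$$I_p\le\tfrac12|K_p|\big(1+\log(1+SL^2)\big). \tag{12}$$
By (7), $\sum_l\alpha_l\mathbb Ev_l(a)\lesssim\chi k\log(2+SL^2)$. Therefore
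$$m_0\le\sigma^2S+C\chi^2(kq+\mu_*Bq^3)\log(2+SL^2).$$
Theorem 3.4 and (9) complete the proof. ∎

**Proof of Theorem 1.3.** Put $\lambda=\log(\mathrm e+kL^2/\eta^2)$ and $S=k\lambda/(\eta+\sigma)^2$. Then $\sigma^2S\le k\lambda$ and $\log(2+SL^2)\lesssim\lambda$, so Theorem 4.1 applies with $\gamma=1$.

The bound (12), applied to the whole image, and (7) give $\mathcal M(S)\lesssim(\eta+\sigma)^2$. Let $\varrho=t(\eta+\sigma)$. By (5) and (6),
$$(1-\mathrm e^{-1})\,\mathbb P[\|x^*-\hat x\|\ge\varrho]\le2\,\mathrm{mmse}(g_\varrho|Y_S)+6\delta\le2\mathcal M(S)/\varrho^2+6\delta.\qquad∎$$

**Proof of Proposition 4.2.** Identify the pixels with an elementary abelian $2$-group, and let one patch be a subgroup of size $B$. Let $f_1,\dots,f_B$ be its characters, normalized and extended by zero. They are orthonormal, and each row of $U$ is orthogonal to all but one of them.

Choose $B$ intervals of Gaussian measure $0.9/B$, separated by gaps of measure at least $0.1/B$. Let $G=f_i$ on the $i$th interval, interpolate linearly across the gaps, and extend by constants. The gaps have length $\gtrsim1/B$, so $L\lesssim B$.

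Condition on $x^*\in\{f_1,\dots,f_B\}$. Consider the $m$ rows that the decoder requests when all its answers are zero. They see at most $m$ of the $f_i$, and all other $f_i$ lead to the same output. That output is within distance $1/2$ of at most one of them. ∎

**Proof of Proposition 4.3.** The vector $x'=Q^\top x^*$ has law $\mathcal P$ and is independent of $Q$. Moreover, $\langle a_i,x^*\rangle=\langle Q^\top a_i,x'\rangle$, and the rows $Q^\top a_i$ satisfy (ii) with seed $Q$. Theorem 3.1(b) gives a decoder $\Psi$ for $x'$. Then $Q\Psi$ is a randomized decoder for $x^*$ with the same error. The argument in §C.4 transfers its guarantee to posterior sampling. ∎

## B Tail estimates and the proofs of Theorem 1.2 and Proposition 3.3

**Proof of Theorem 1.2.** Condition (ii) holds with $\theta=\xi$. Fix a unit vector $v$. Given the row index $i$, the variable $\langle a,v\rangle$ has variance $\omega_i=n\sum_jU_{ij}^2v_j^2\le\mu_*$. The average of $\omega_i$ over $i$ is $1$.

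In case (a), $\langle a,v\rangle$ is a polynomial of degree $d$ in independent signs. Such a polynomial $f$ satisfies $\|f\|_{L^q}\le(q-1)^{d/2}\|f\|_{L^2}$ for $q\ge2$ [23, Thm. 9.21]. Hence
$$\tau(\kappa)\le\kappa^{1-q/2}\sup_{\|v\|=1}\mathbb E|\langle a,v\rangle|^q\le q^{dq/2}(\mu_*/\kappa)^{q/2-1}. \tag{13}$$
With $\kappa=\mathrm e^2\mu_*q^d$, the right-hand side is $q^d\mathrm e^{2-q}$. This is at most $\delta/H$ for $q=C_d\log(H/\delta)$.

In case (b), the $q$th moment is the same as for independent signs, so (13) holds with $d=1$. Take $\kappa=C_q\mu_*(H/\delta)^{2/(q-2)}$. In both cases Theorem 1.1 applies. ∎

**Proof of Proposition 3.3.** Let $\theta$ be a random unit vector, and put
$$a=(I-\theta\theta^\top)Z+\beta\theta.$$
Here $Z\sim\mathcal N(0,I_n)$, and $\beta$ independently takes each of the values $\pm\sqrt M$ with probability $1/(2M)$ and is zero otherwise. Condition (ii) holds. If $m\le M/2$, then with probability at least $1/2$ every row is orthogonal to $\theta$. For a unit vector $v$, write $\langle a,v\rangle=w_1+w_2$ according to the two terms of $a$.

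(a) Let $\theta$ be a uniformly random coordinate vector. We have
$$\langle a,v\rangle^2\mathbf 1\{\langle a,v\rangle^2>\kappa\}\le4w_1^2\mathbf 1\{4w_1^2>\kappa\}+4w_2^2.$$
Given $\theta$, the variable $w_1$ is Gaussian with variance at most $1$. Also $\mathbb Ew_2^2=1/n$. This proves the bound on $\tau$. When every row is orthogonal to $\theta$, the sign $\langle\theta,x^*\rangle$ is independent of the data. Any estimate of it then has error at least $1$ with probability at least $1/2$.

(b) Let $\theta$ be uniform on $\{\pm n^{-1/2}\}^n$. By Khintchine's inequality, $\mathbb E|w_2|^p\le C_pM^{p/2-1}n^{-p/2}=C_p$, and the moment bound follows. When every row is orthogonal to $\theta$, the variable $\langle\theta,x^*\rangle$ is standard normal and independent of the data. It lies in a given interval of length $1$ with probability less than $1/2$. ∎

## C Proofs of Theorems 1.1, 3.1 and 3.4

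We first show that independent samples can replace an adaptive sequence of Gaussian observations, at a price determined by their tails. We then construct one such sequence for Theorem 3.4 and another for Theorem 3.1. The second must track the size of its own error without revealing anything about the seed.

### C.1 Technical lemmas

Let $z$ be a sample with law $P_x$ when $x^*=x$, and write $\mathbb E_x$ for expectation given $x^*=x$. All spaces are standard Borel. A *query* is a map $\varphi$ from samples to some $\mathbb R^d$, with mean $\bar\varphi(x)=\mathbb E_x\varphi(z)$.

We say that $\varphi$ has *excess at most $\varepsilon(x)$* if
$$\varphi(z)=\psi+\rho u,\qquad\mathbb E_x\psi\psi^\top\preceq I,\qquad\mathbb E_xuu^\top\preceq I,\qquad\mathbb E_x\rho^2\le\varepsilon(x). \tag{14}$$
The vectors $\psi,u$ and the scalar $\rho$ are measurable functions of both $z$ and $x$, so they need not be observable. The *answer to $\varphi$ at cost $t$* is $t\bar\varphi(x^*)+\sqrt tZ$, where $Z$ is an independent standard Gaussian vector.

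**Lemma C.1 (Replacing one answer by samples).** *Let $V$ be the answer to $\varphi$ at cost $t$, and let $\gamma>0$. Let $\mathcal S$ be a batch of conditionally independent samples whose size is an independent Poisson variable of mean $(1+\gamma)t$. For every prior and every feature $g$,*
$$\mathrm{mmse}(g\,|\,\mathcal S)\le\mathrm{mmse}(g\,|\,V)+(1+1/\gamma)\,t\,\mathbb E\varepsilon(x^*).$$

**Proof.** We may assume that $\bar\varepsilon=\mathbb E\varepsilon(x^*)$ is finite. By (14), $\|\bar\varphi(x)\|\le1+\sqrt{\varepsilon(x)}$, so $\bar\varphi=\bar\varphi(x^*)$ is square integrable. Write $g=g(x^*)$.

Let $z_1,z_2,\dots$ be samples, and let $V_v=v\bar\varphi+W'_v$ for an independent Brownian motion $W'$. Let $\mathcal F_{j,v}$ be generated by $z_1,\dots,z_j$ and the path of $V$ up to time $v$. Put $F_j(v)=\mathrm{mmse}(g\,|\,\mathcal F_{j,v})$.

For a bounded scalar function $f$ of $x^*$, the filtering equation [16] states that
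$$d\,\mathbb E[f|\mathcal F_{j,v}]=\big\langle\mathrm{Cov}(f,\bar\varphi\,|\,\mathcal F_{j,v}),\,d\widetilde W_v\big\rangle,$$
where $\widetilde W$ is a Brownian motion for this filtration. Apply Itô's isometry to each coordinate of $g$ and sum. This gives
$$F_j(v)=F_j(0)-\int_0^vG_j,\qquad G_j(v)=\mathbb E\big\|\mathrm{Cov}(g,\bar\varphi\,|\,\mathcal F_{j,v})\big\|_{\mathrm{HS}}^2\le\mathbb E\|\bar\varphi\|^2, \tag{15}$$
where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm.

Fix $j$ and $v$. Let $\mathcal F=\mathcal F_{j,v}$ and $h=\mathbb E[g|\mathcal F_{j+1,v}]-\mathbb E[g|\mathcal F]$. Then $\|h\|\le1$ and $\mathbb E\|h\|^2=F_j(v)-F_{j+1}(v)$. Since $z_{j+1}$ is independent of $\mathcal F$ given $x^*$,
$$\mathrm{Cov}(g,\bar\varphi\,|\,\mathcal F)=\mathbb E\big[(g-\mathbb E[g|\mathcal F])\otimes\varphi(z_{j+1})\,\big|\,\mathcal F\big]=\mathbb E[h\otimes\varphi(z_{j+1})\,|\,\mathcal F].$$
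By (14), the right-hand side equals $\mathbb E[h\otimes\psi|\mathcal F]+\mathbb E[\rho h\otimes u|\mathcal F]$.

Both matrix inequalities in (14) hold conditionally on $\mathcal F$, by averaging over $x^*$. If $\mathbb E[uu^\top|\mathcal F]\preceq I$, then Cauchy–Schwarz in each coordinate gives $\|\mathbb E[f\otimes u|\mathcal F]\|_{\mathrm{HS}}^2\le\mathbb E[\|f\|^2|\mathcal F]$ for any Hilbert-valued $f$. Applying this to both terms, and using $\|h\|\le1$, we get
$$\|\mathrm{Cov}(g,\bar\varphi\,|\,\mathcal F)\|_{\mathrm{HS}}\le\mathbb E[\|h\|^2|\mathcal F]^{1/2}+\mathbb E[\rho^2|\mathcal F]^{1/2}.$$
Squaring and taking expectations yields
$$G_j(v)\le(1+\gamma)\big(F_j(v)-F_{j+1}(v)\big)+(1+1/\gamma)\bar\varepsilon. \tag{16}$$

Let $p_j(w)$ be the Poisson probabilities with mean $(1+\gamma)w$, and put $\Phi(w)=\sum_jp_j(w)F_j(t-w)$ for $0\le w\le t$. By (15), the $F_j$ are uniformly bounded and uniformly Lipschitz. Hence $\Phi$ is absolutely continuous, and by (16), for almost every $w$,
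$$\Phi'(w)=\sum_jp_j(w)\big[(1+\gamma)(F_{j+1}-F_j)+G_j\big](t-w)\le(1+1/\gamma)\bar\varepsilon.$$
Finally, $\Phi(0)\le\mathrm{mmse}(g|V)$ and $\Phi(t)=\mathrm{mmse}(g|\mathcal S)$. ∎

A *protocol* has finitely many rounds. Round $l$ has a fixed cost $t_l$ and a fixed sample law $P_{l,x}$. Its query is chosen measurably from the transcript $T_{l-1}$, which consists of the earlier answers and of auxiliary randomness $T_0$ independent of $x^*$. Suppose that this query has excess at most $\varepsilon_l(x,T_{l-1})$. Let $T$ be the final transcript, and define the *total excess*
$$\Delta(x)=\sum_lt_l\,\mathbb E_x\,\varepsilon_l(x,T_{l-1}).$$
Let $\mathcal S$ consist of one batch for each round. Given $x^*$, the batches are independent, and the $l$th has a Poisson number of samples from $P_{l,x^*}$ with mean $(1+\gamma)t_l$. These samples are drawn non-adaptively.

**Lemma C.2 (Replacing a protocol by samples).** *Let $g$ be a feature.*

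*(a) For every prior, $\mathrm{mmse}(g\,|\,\mathcal S)\le\mathrm{mmse}(g\,|\,T)+(1+1/\gamma)\,\mathbb E\Delta(x^*)$.*

*(b) Suppose that the laws of $\mathcal S$ for all $x$ are dominated by one probability measure. Then for each estimator $\hat g(T)$ there is an estimator $\tilde g(\mathcal S)$ such that, for every $x$,*
$$\mathbb E_x\|\tilde g-g(x)\|^2\le\mathbb E_x\|\hat g-g(x)\|^2+(1+1/\gamma)\Delta(x).$$

**Proof.** (a) Generate $T$ and $\mathcal S$ independently given $x^*$. Let $O_l$ consist of $T_l$ and the batches with index greater than $l$. Both $O_{l-1}$ and $O_l$ contain $T_{l-1}$ and those batches. In addition, $O_{l-1}$ contains batch $l$, and $O_l$ contains answer $l$.

Conditioning on the common part fixes the query and changes the prior. It leaves batch $l$ and answer $l$ with the conditional laws required by Lemma C.1. Hence
$$\mathrm{mmse}(g|O_{l-1})\le\mathrm{mmse}(g|O_l)+(1+1/\gamma)\,t_l\,\mathbb E\varepsilon_l(x^*,T_{l-1}).$$
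Sum over $l$.

(b) Consider the estimators with values in the closed convex hull of the range of $g$. They form a convex, weakly compact subset of the Hilbert-valued $L^2$ space of the dominating measure. On this set each risk is convex and norm-continuous, hence weakly lower semicontinuous.

Take finitely many points $x$ at which the right-hand side is finite. By (a), for each prior on these points, some estimator satisfies the corresponding average of the desired inequalities. By the minimax theorem [24], one estimator satisfies all of them. The finite intersection property completes the proof. ∎

### C.2 Proof of Theorem 3.4

Put $\beta_l(a)^2=b_l(a)^2+\sigma^2$ and $N_l=\mathbb E_\nu\beta_l^2$. For each $0\le l<J$ we use one round, in which a sample is a measurement $(a,y)$ with $a\sim\beta_l^2\,d\nu/N_l$. The query and its cost are
$$\varphi=\frac{\sqrt{N_l}}{\beta_l(a)^2}\,\big(y-\langle a,c_l\rangle\big)\,a,\qquad t_l=N_l\alpha_l.$$
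By isotropy of $\nu$, we have $\bar\varphi(x)=(x-c_l)/\sqrt{N_l}$. If $V$ is the answer, then $V/\sqrt{N_l}+\alpha_lc_l=\alpha_lx^*+\sqrt{\alpha_l}Z$, which we take as $Y_{s_{l+1}}-Y_{s_l}$. Thus each $c_l$ is available when it is needed, and the final transcript contains $Y_S$.

Let $r=\langle a,x-c_l\rangle$, and let $\bar r$ be $r$ clipped to $[-b_l(a),b_l(a)]$. With $e=y-\langle a,x\rangle$, set
$$\psi=\frac{\sqrt{N_l}\,(\bar r+e)}{\beta_l(a)^2}\,a,\qquad u=\frac{\sqrt{N_l}}{\beta_l(a)}\,a,\qquad\rho=\frac{r-\bar r}{\beta_l(a)}.$$
Then $\mathbb E_xuu^\top=I$. Since $\mathbb E_x[(\bar r+e)^2|a]\le\beta_l(a)^2$, we also have $\mathbb E_x\psi\psi^\top\preceq I$. Moreover, $t_l\mathbb E_x\rho^2=\alpha_l\mathbb E_\nu(|r|-b_l)_+^2$. The mean total excess is therefore the number $\Delta$ in (8). Lemma C.2(a) gives
$$\mathrm{mmse}(g|\mathcal S)\le\mathrm{mmse}(g|Y_S)+(2/\gamma)\Delta.$$

To produce $\mathcal S$ from the data, draw a Poisson variable $N$ of mean $\lambda=(1+\gamma)m_0$. Take the first $N$ measurements, and assign one with row $a$ to batch $l$ with probability $\alpha_l\beta_l(a)^2/w(a)$. By Poisson thinning, this gives the required batches, and it is possible unless $N>m$.

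Put $\ell=\log(1/\delta)$. Bernstein's inequality gives $N\le\lambda+\sqrt{2\lambda\ell}+\ell/3$ with probability at least $1-\delta$. Since $\sqrt{2\lambda\ell}\le\gamma m_0+\ell/\gamma$, this bound is at most $m$. The loss is at most $1$ on the remaining event. ∎

### C.3 Proof of Theorem 3.1

Put $r_*=\eta+\sigma$, so that $S=H/r_*^2$. Let $\mathcal C$ be the set of centres of a minimal approximate cover, and let
$$\Sigma=\{x:\ \|x\|\le R+r_*,\ \mathrm{dist}(x,\mathcal C)\le r_*\}.$$
Then $\mathcal P(\Sigma)\ge1-2\delta$. For $\mathcal R$ as in (b), Markov's inequality for an optimal coupling gives $\mathcal R(\Sigma)\ge1-3\delta$. In Steps 1–4 we fix $x^*=x\in\Sigma$.

*1. The accumulated denoising error.* Let $\bar x_s$ be the posterior mean computed from $Y_s=sx+W_s$ using the uniform prior on $\mathcal C$. We claim that
$$\Lambda:=\int_0^S\|\bar x_s-x\|^2\,ds\le16H\qquad\text{with probability at least }1-2\delta. \tag{17}$$
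Define
$$M_s=\frac1{|\mathcal C|}\sum_{z\in\mathcal C}\exp\Big(\langle z-x,W_s\rangle-\frac s2\|z-x\|^2\Big).$$
Its summands are proportional to the posterior weights. By Itô's formula, $\log M_S=\Gamma-\Lambda/2$, where $\Gamma=\int_0^S\langle\bar x_s-x,dW_s\rangle$. Since $\mathbb E\exp(\Gamma/2-\Lambda/8)\le1$, we have $\Gamma\le\Lambda/4+2\log(1/\delta)$ with probability at least $1-\delta$.

Now choose $z\in\mathcal C$ with $\|z-x\|\le r_*$. The Gaussian variable $\langle z-x,W_S\rangle$ has variance at most $H$. With probability at least $1-\delta$ it is at least $-H/2-\log(1/\delta)$, and then
$$\log M_S\ge-\log|\mathcal C|-H-\log(1/\delta).$$
Together, these bounds give $\Lambda\le4\log|\mathcal C|+4H+12\log(1/\delta)$. By (3), this is at most $16H$.

*2. The protocol.* Let
$$\ell=512\log(H/\delta),\qquad r_0=R+r_*,\qquad J=\log_2(r_0/r_*),\qquad N=\lceil J+800H/\ell\rceil.$$
By (3), $N\ell\lesssim H$. Start from $c_0=0$ and $s_0=0$. Stage $j=0,\dots,N-1$ does the following.

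- Set $s_{j+1}=s_j+\ell/r_j^2$, and observe $Y$ on $[s_j,s_{j+1}]$.
- Let $\bar c_j$ be the average of $\bar x_s$ over this interval. Let $c_{j+1}$ be its projection onto the ball with centre $c_j$ and radius $r_j$.
- Observe $q_j=\|x-c_{j+1}\|^2+r_j^2\zeta_j$, where the $\zeta_j\sim\mathcal N(0,1/\ell)$ are independent of each other and of $W$.
- Set $r_{j+1}^2=\max\{r_*^2,\ r_j^2/4,\ 2q_j\}$.

The time $s_{j+1}$ is known at time $s_j$. By the strong Markov property, the first observation amounts to one Gaussian increment and an independent Brownian bridge. We include the bridges in the auxiliary randomness. **The law of this transcript does not depend on $\theta$.**

Write $d_j=\|x-c_j\|$. The definitions give
$$d_0\le r_0,\qquad d_{j+1}\le d_j+r_j,\qquad d_{j+1}^2\le\big(\tfrac12+4|\zeta_j|\big)r_{j+1}^2. \tag{18}$$

*3. The protocol reaches time $S$.* Suppose that $\Lambda\le16H$ and that $|\zeta_j|\le1/16$ for all $j$. This fails with probability at most $2\delta+2N\mathrm e^{-\ell/512}\lesssim\delta$. By (18), we then have $d_j\le r_j$ for all $j$. Hence $d_{j+1}\le2r_j$ and $r_{j+1}\le4r_j$.

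Suppose, for a contradiction, that $s_N\le S$. Call stage $j$ *slow* if $\|x-\bar c_j\|>r_j/4$. By Jensen's inequality, a slow stage contributes at least $\ell/16$ to $\Lambda$. There are thus at most $256H/\ell$ slow stages.

In any other stage, $d_{j+1}\le r_j/4$, because $x$ lies in the ball onto which we project. Then $2q_j\le r_j^2/4$, so $r_{j+1}=\max\{r_*,r_j/2\}$.

A stage with $r_j<2r_*$ advances time by more than $\ell/(4r_*^2)$, so there are at most $4H/\ell$ such stages. Every stage that is neither of this kind nor slow halves the radius. Only slow stages increase the radius, each by a factor at most $4$, and $r_N\ge r_*$. So there are at most $J+512H/\ell$ halving stages. Altogether $N\le J+772H/\ell$, a contradiction.

Hence, with probability at least $1-C\delta$, the transcript contains $Y$ on $[0,S]$ and
$$\tilde x=\frac1S\int_0^S\bar x_s\,ds\qquad\text{satisfies}\qquad\|\tilde x-x\|^2\le\Lambda/S\le16r_*^2. \tag{19}$$

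*4. The observations are answers to queries.* Fix $\theta$, and let a sample be one measurement $(a,y)$. We use $\sigma\le r_j$ throughout.

For the first observation of stage $j$, put $\beta=\sqrt{2\kappa}\,r_j$. Use the query $\varphi=(y-\langle a,c_j\rangle)a/\beta$ at cost $t=2\kappa\ell$. By (ii), its mean is $(x-c_j)/\beta$ for every $\theta$. Since $t/\beta^2=\ell/r_j^2$, its answer is equivalent to $Y_{s_{j+1}}-Y_{s_j}$. With $w=\langle a,x-c_j\rangle$, condition (14) holds for
$$\psi=\big(w\mathbf 1\{w^2\le\kappa r_j^2\}+e\big)a/\beta,\qquad u=a,\qquad\rho=w\mathbf 1\{w^2>\kappa r_j^2\}/\beta.$$
For a fixed transcript, the average of $t\,\mathbb E_x\rho^2$ over $\theta$ is at most $\ell\tau(\kappa)$ if $d_j\le r_j$. It is always at most $\ell d_j^2/r_j^2$.

For the second observation, put $\beta=12\sqrt\kappa\,r_j^2$. Use the scalar query $\varphi=(y-\langle a,c_{j+1}\rangle)^2/\beta$ at cost $t=144\kappa\ell$. Its mean is $(d_{j+1}^2+\mathbb Ee^2)/\beta$ for every $\theta$. Since $\beta/\sqrt t=r_j^2/\sqrt\ell$, its answer is equivalent to $q_j$.

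Now let $w=\langle a,x-c_{j+1}\rangle$. If $d_j>r_j$, take $\psi=0$. If $d_j\le r_j$, take $\psi=\varphi\mathbf 1\{w^2\le4\kappa r_j^2\}$. In the latter case $\mathbb E_xw^2=d_{j+1}^2\le4r_j^2$, so
$$\mathbb E_x\psi^2\le8(16\kappa r_j^4+\sigma^4)/\beta^2\le1.$$
The remainder $f=\varphi-\psi$ is nonnegative. If $\bar f=\mathbb E_xf>0$, it factors as $\rho u$ with $u=(f/\bar f)^{1/2}$ and $\rho=(f\bar f)^{1/2}$. Hence the excess is at most $\bar f^2$. There are two cases.

- If $d_j\le r_j$, then $\beta\bar f\le2\omega_\theta$, where $\omega_\theta=\mathbb E[w^2\mathbf 1\{w^2>4\kappa r_j^2\}\,|\,\theta]$. We have $\omega_\theta\le4r_j^2$, and its average over $\theta$ is at most $4r_j^2\tau(\kappa)$. So the average of $t\bar f^2$ is at most $64\ell\tau(\kappa)$.
- If $d_j>r_j$, then $\beta\bar f\le5d_j^2$ by (18), so $t\bar f^2\le25\ell d_j^4/r_j^4$.

Let $\Delta_\theta(x)$ be the total excess for the seed $\theta$. Because the transcript has the same law for all seeds, we may average over $\theta$ first. Using (18), (4) and $N\ell\lesssim H$, we obtain
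$$\mathbb E_\theta\Delta_\theta(x)\le65N\ell\,\tau(\kappa)+26N\ell\,\mathbb E\Big[\big(\tfrac12+4|\zeta_0|\big)^2\mathbf 1\{|\zeta_0|>\tfrac18\}\Big]\lesssim H\tau(\kappa)+H\mathrm e^{-\ell/256}\lesssim\delta. \tag{20}$$

The total cost is $146\kappa N\ell\lesssim\kappa H$. Take $\gamma=1$. By the Poisson tail bound, the batches $\mathcal S$ can be taken from $C\kappa H$ measurements, except with probability $\mathrm e^{-H}\le\delta$.

*5. Proof of (a).* Replacing $\mathcal P$ by $\mathcal P(\cdot\,|\,\Sigma)$ changes each mmse by at most $2\delta$, since the loss of a Bayes estimator is at most $1$. For the conditioned prior, Step 3 gives $\mathrm{mmse}(g|T)\le\mathrm{mmse}(g|Y_S)+C\delta$. Apply Lemma C.2(a) for each $\theta$, and average using (20). This gives the required bound on $\mathrm{mmse}(g\,|\,y,A,\theta)$. The seed is independent of $(x^*,y)$ given $A$, so it may be dropped.

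*6. Proof of (b).* We may assume that $\delta$ is below a small universal constant, as the claim is otherwise trivial. The decoder first adds independent $\mathcal N(0,\sigma^2)$ noise to each measurement. This replaces $\sigma$ by $3\sigma$ in the preceding steps, preserves (i)–(iv), and makes the sample laws dominated for each $\theta$.

Take $g=g_\varrho$ with $\varrho=64r_*$. Let $\hat g=g(\tilde x)$, with $\tilde x=0$ if $s_N<S$. By (19) and Lemma C.2(b), for each $\theta$ there is an estimator $\tilde g$ that uses $C\kappa H$ measurements and satisfies
$$\mathbb E_x\big[\|\tilde g-g(x)\|^2\,\big|\,\theta\big]\le\tfrac1{256}+C\delta+2\Delta_\theta(x)\qquad\text{for all }x\in\Sigma.$$
Let $\check x$ be the first point of a fixed dense sequence in $\mathbb R^n$ with
$$\|g(\check x)-\tilde g\|\le\inf_z\|g(z)-\tilde g\|+\tfrac14.$$
If $\|\tilde g-g(x)\|\le1/4$, then $\|g(\check x)-g(x)\|\le3/4$, and (6) gives $\|\check x-x\|\le\varrho$. By Markov's inequality, this happens with conditional probability at least $3/4$ whenever $\Delta_\theta(x)\le1/256$. By (20), for each $x\in\Sigma$ the remaining seeds have probability at most $C\delta$.

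Repeat this on $\lceil8\log(1/\delta)\rceil$ disjoint groups of measurements, which are independent given $x$ and $\theta$. For a good seed, Hoeffding's inequality shows that more than half of the estimates are within $\varrho$ of $x$, except with probability $\delta$. Let $\Psi$ be the first estimate that is within $2\varrho$ of more than half of the estimates, or zero if there is none. On the event just described, $\|\Psi-x\|\le3\varrho$. Since $\mathcal R(\Sigma)\ge1-3\delta$, this proves (b). ∎

### C.4 Proof of Theorem 1.1

Let $\Psi$ be the decoder of Theorem 3.1(b), and take $\mathcal R=\mathcal P$. The seed and the randomness of the decoder are independent of $(x^*,\hat x)$ given $(y,A)$. Hence $(\hat x,\Psi)$ and $(x^*,\Psi)$ have the same law. By the triangle inequality,
$$\mathbb P\big[\|x^*-\hat x\|\ge2C(\eta+\sigma)\big]\le2\,\mathbb P\big[\|x^*-\Psi\|\ge C(\eta+\sigma)\big]\lesssim\delta.\qquad∎$$
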